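# Risk-based examination schedules for regression analysis of interval-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much of the information in continuous follow-up can be kept under the partially linear Cox model when each subject is examined only $k$ times, at times chosen with the help of a risk score. We give an explicit schedule that keeps at least the fraction $(k-1)/(k+216)$ of the information about the linear effects, whatever the covariate distribution, the covariate effects and the baseline hazard. The order $1/k$ of the loss is exact. With two or more linear covariates, the minimax loss lies asymptotically between $\pi/(4k)$ and $4/k$. If the log relative risk ranges over an interval of length $B$, it is of order $\min(1/k,B/k^2)$. In contrast, schedules common to all subjects have worst-case efficiency zero, and so do rules that use only a subject's own survival curve.

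**MSC2020 subject classifications:** Primary 62N02, 62K05; secondary 62G20.

**Keywords and phrases:** Interval-censored data, optimal design, partially linear Cox model, risk score, semiparametric efficiency.

## 1. Introduction

Many events in medical studies can be detected only at an examination, so their times are interval-censored. An example is the onset of diabetes in the Atherosclerosis Risk in Communities study, whose participants were invited back about every three years [2]. This kind of censoring is largely chosen by the investigator, and each examination has a cost.

A flexible model for such studies is the partially linear Cox model
$$\Lambda(t\mid Z,X)=\Lambda_0(t)\exp\{\theta_0^\top Z+g_0(X)\},\tag{1}$$
where $\theta_0\in\mathbb R^p$ is of interest and $\Lambda_0$ and $g_0$ are unknown. For right-censored data, Huang [5] estimated $\theta_0$ efficiently with additive $g_0$, and Zhong et al. [16] did so with a deep neural network. Du et al. [2] extended the network approach to two examinations per subject and derived the corresponding information bound. See [13, 14] for later developments. These papers take the examination times as given. However, a fitted network supplies a risk score that could be used to choose those times. How close can the interval-censored information bound then be brought to the right-censored one?

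The choice of examination times has been studied mostly in parametric models. For an exponential lifetime, one and two optimally placed examinations keep 64.8% and 82.0% of the information [8], and the loss with $k$ examinations is of order $k^{-2}$ [4]. Inoue and Parmigiani [6] and Raab et al. [10] discussed the design of clinical follow-up. Jewell et al. [7] optimized the monitoring distribution for nonparametric functionals of current status data. Recent work that optimizes semiparametric bounds concerns treatment allocation [12, 15]. We know of no efficiency guarantee for examination schedules that is uniform over Cox models with an unknown baseline.

The unknown baseline is the source of the difficulty. Subjects are informative only by comparison with one another, so giving each subject its individually optimal schedule can destroy almost all of the information. A common schedule also fails, because subjects with different risks need different times.

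We show that a bounded number of examinations nevertheless keeps any prescribed fraction, below one, of the information in every population. We also determine the order of the minimax loss. The proofs start from the inverse weighting device of van der Laan and Robins [11] and use stratified random approximation as in Makovoz [9]. The main new step is a Hardy-type inequality that bounds the variation in time of the efficient Cox score by its variance, with an absolute constant.

Section 2 defines the information bounds and the schedule, and Section 3 states the main results. Section 4 treats two simpler kinds of schedule, and Section 5 contains some remarks. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. Information bounds

Let $T$ follow model (1), let the study end at time $\tau$, and write $w=\exp\{\theta_0^\top Z+g_0(X)\}$. Information is unchanged by an increasing transformation of time. Except in Theorem 3.4, we therefore measure time so that $\Lambda_0(t)=t$. The baseline is still treated as unknown. Put $S(t)=e^{-wt}$ and $F=1-S$. A dot denotes a time derivative.

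Perturb the log hazard in a direction $f=f(t,Z,X)$. Under continuous follow-up, the score and its variance are (cf. [3])
$$s_f=f(T)1(T\le\tau)-\int_0^{T\wedge\tau}wf\,dt,\qquad Q_\infty(f)=E\int_0^\tau f^2wS\,dt.$$

A *schedule* $\mathcal D$ is a conditional law, given $(Z,X)$, of times $0=U_0<U_1\le\dots\le U_k\le\tau$ that are conditionally independent of $T$. The observation $O$ consists of the covariates, these times and the indicators $1(T>U_j)$. Its score is $E(s_f\mid O)$. Adding the information in the successive Bernoulli trials shows that this score has variance
$$Q_{\mathcal D}(f)=E\sum_{j=1}^k\frac{\big(\int_{U_{j-1}}^{U_j}wf\,dt\big)^2}{e^{wU_j}-e^{wU_{j-1}}},\tag{2}$$
with $0/0=0$. By the Cauchy–Schwarz inequality, the sum is at most $\int_0^\tau f^2wS\,dt$.

The information matrix $\mathbf I_{\mathcal D}$ is defined by
$$v^\top\mathbf I_{\mathcal D}v=\inf_{h,\alpha}Q_{\mathcal D}\{v^\top Z-h(X)-\alpha(t)\},$$
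where $h$ and $\alpha$ are square integrable. For $k=2$ this is the bound in Theorem 3.3 of [2], with the baseline perturbed on the hazard scale. Define $\mathbf I_\infty$ in the same way from $Q_\infty$, and put
$$\mathrm{eff}(\mathcal D)=\inf_{v\ne0}\frac{v^\top\mathbf I_{\mathcal D}v}{v^\top\mathbf I_\infty v}.$$
This is the smallest asymptotic relative efficiency over linear combinations of $\theta_0$. As usual for locally optimal designs [1], a schedule may depend on the true parameter but is held fixed when scores are computed.

### 2.2. Risk-based schedule

The risk set at time $t\ge0$ is described by
$$M(t)=E(we^{-wt}),\qquad E_t(\cdot)=\frac{E(\cdot\;we^{-wt})}{M(t)},\qquad m(t)=E_tw,\qquad \sigma^2(t)=\mathrm{Var}_t(w).$$
Note that $\dot M=-mM$ and $\dot m=-\sigma^2$.

The efficient score under continuous follow-up is $\mathbf s=s_{\mathbf y}$, where
$$\mathbf y(t)=Z-\mathbf h^*(X)-\boldsymbol\alpha(t),\qquad \boldsymbol\alpha(t)=E_t\{Z-\mathbf h^*(X)\},$$
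and $\mathbf h^*$ is the least favorable direction. As a function of $T<\tau$, it has derivative $\dot{\mathbf s}=-\dot{\boldsymbol\alpha}-w\mathbf y$. It jumps by $-\mathbf y(\tau)$ at $\tau$ and has mean zero given the covariates. Hence, with $R(t)=1(T>t)-S(t)$,
$$\mathbf s=\int_0^\tau\dot{\mathbf s}(t)R(t)\,dt-\mathbf y(\tau)R(\tau).\tag{3}$$
An examination at time $t$ reveals $R(t)$, so the integral can be estimated from examinations at random times.

To choose these times, let $a=a(w)=\tau\wedge\inf\{t\ge0:m(t)\le2w\}$ and define
$$\xi_w(t)=\frac w2e^{-wt/2},\qquad q_w(t)=\begin{cases}\frac16m(t)\{M(a)/M(t)\}^{1/4},&0\le t<a,\\[2pt] \sigma^2(t)/(6w),&a\le t<\tau.\end{cases}$$
The two pieces of $q_w$ have integrals at most $2/3$ and $1/3$. With $*$ denoting convolution, it follows that
$$\varphi_w=\tfrac17(\xi_w+2q_w+4\,q_w*\xi_w)$$
is a subprobability density on $(0,\tau)$.

The proposed schedule $\mathcal D_k^*$ has one examination at $\tau$ and $k-1$ others at independent times $U_j^*$ drawn from $\varphi_w$. Any missing mass is placed at $\tau$. The component $\xi_w$ follows the subject's own time scale. The component $q_w$ favors times at which the risk set is changing, and it calls in low-risk subjects early to serve as controls. The associated estimating function is
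$$\Psi=\frac1{k-1}\sum_{j=1}^{k-1}1(U_j^*<\tau)\frac{\dot{\mathbf s}(U_j^*)R(U_j^*)}{\varphi_w(U_j^*)}-\mathbf y(\tau)R(\tau).\tag{4}$$

## 3. Theoretical properties

Conditions (C1)–(C4) are listed in the Supplementary Material. The first three require no smoothness of $g_0$ and allow any dependence between $Z$ and $X$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 3.1.** *Under (C1)–(C3), for every $k\ge2$,*
$$\mathrm{eff}(\mathcal D_k^*)\ge\frac{k-1}{k+216}.$$

In particular, case II data can always keep a fixed share of the information. The schedule depends on the covariates only through $w$ and its distribution, and it does not require $\mathbf h^*$. In a blinded trial where $Z$ indicates one of $J$ arms, one may average $\varphi_w$ over the arms. The same proof then gives the bound $(k-1)/(k-1+217J)$.

Call the law of $(Z,X)$, together with $(\theta_0,g_0,\Lambda_0,\tau)$, a *population*. Define the minimax loss
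$$L_p(k,B)=\sup\,\inf_{\mathcal D}\{1-\mathrm{eff}(\mathcal D)\},\qquad L_p(k)=\sup_BL_p(k,B).$$
The infimum is over all schedules with $k$ examinations. The first supremum is over populations satisfying (C1)–(C3) in which $\log w$ lies in an interval of length $B$.

**Theorem 3.2.** *For all $p\ge2$, $k\ge1$ and $B\ge1$,*
$$c\min\Big(\frac1k,\frac B{k^2}\Big)\le L_p(k,B)\le C\min\Big(\frac1k,\frac{p^2B}{k^2}\Big).$$

**Theorem 3.3.** *For each $p\ge2$,*
$$\frac\pi4\le\liminf_{k\to\infty}kL_p(k)\le\limsup_{k\to\infty}kL_p(k)\le4.$$

Both upper bounds also hold for $p=1$. For fixed $p\ge2$ and small $\varepsilon$, the number of examinations needed to guarantee efficiency $1-\varepsilon$ is thus of order $\min\{1/\varepsilon,\sqrt{B/\varepsilon}\}$.

If $\Lambda_0$ were known, then $\boldsymbol\alpha$ would vanish, and the proof of Theorem 3.2 would give a loss of at most $Cp^2/k^2$ for all $B$. The slower order $1/k$ is therefore due to the unknown baseline.

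The last result allows the schedule to be estimated. Suppose that an auxiliary sample provides preliminary estimates, marked by tildes, for example from a network fit. Examine $n$ new subjects using $\tilde\varphi$, and put
$$\hat\theta=\tilde\theta+\tilde{\mathbf I}_\infty^{-1}\,\frac1n\sum_{i=1}^n\tilde\Psi_i,$$
where $\tilde\Psi$ is the plug-in version of (4).

**Theorem 3.4.** *Under (C1)–(C4), for fixed $k\ge2$, we have $n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma\preceq\frac{k+216}{k-1}\mathbf I_\infty^{-1}$.*

## 4. Comparison with simpler schedules

The schedule $\mathcal D_k^*$ uses both the subject's risk and the distribution of risk among the other subjects. Neither can be omitted.

Call a schedule *common* if it is independent of the covariates. Call a rule *individual* if, for given $\Lambda_0$ and $\tau$, it assigns to each value of $w$ a law of examination times that is the same in all populations. Examining each subject at fixed quantiles of its own survival distribution is an individual rule.

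**Theorem 4.1.** *Let $Z$ be Bernoulli$(1/2)$ and independent of $X$, and let $\tau=1$.*

*(i) If $\theta_0=0$ and $\log w$ is uniform on $[0,B]$, every common schedule with $k$ examinations satisfies*
$$\mathrm{eff}(\mathcal D)\le 3k/B\qquad\text{and}\qquad1-\mathrm{eff}(\mathcal D)\ge c(1+k/B)^{-2}.$$

*(ii) If $g_0=0$, the efficiency of every individual rule with $k$ examinations tends to zero as $\theta_0\to\infty$.*

A common schedule therefore needs at least a multiple of $B/\sqrt\varepsilon$ examinations to guarantee efficiency $1-\varepsilon$ for small $\varepsilon$.

## 5. Concluding remarks

We have shown that the price of interval censoring under model (1) can be bounded in terms of the number of examinations alone. The constant in Theorem 3.1 has not been optimized and is too conservative for planning a study. For a given population, one should evaluate (2) directly. Theorem 3.4 takes the rates of the preliminary estimates as given, and we have not studied finite-sample performance.

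Several questions remain open. One is the exact constant in Theorem 3.3. Another is whether the order of the loss improves for $p=1$, since our lower bound uses two linear covariates. It would also be useful to allow for dropout and to treat other transformation models.

## Supplementary material

(C1) $Z$ is bounded, and $w_-\le w\le w_+$ for some constants $0<w_-\le w_+<\infty$.

(C2) $\Lambda_0$ is continuous and strictly increasing on $[0,\tau]$, with $\Lambda_0(0)=0$.

(C3) $\mathbf I_\infty$ is nonsingular.

(C4) On the original time scale, $\Lambda_0$ has a density $\lambda_0$ bounded away from zero and infinity. The auxiliary sample is independent of the $n$ subjects. It gives uniformly bounded estimates of $\theta_0$, $g_0$, $\lambda_0$, $\dot{\mathbf s}$, $\mathbf y(\tau)$ and $\mathbf I_\infty$ with $L^2$ errors $o_p(n^{-1/4})$. The subprobability density $\tilde\varphi$ is bounded away from zero and is $L^1$-consistent for $\varphi_w$. Norms refer to the covariate law and Lebesgue measure.

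Under (C1), the norm $Q_\infty^{1/2}$ is equivalent to the $L^2$ norm of a product measure. The functions $h(X)+\alpha(t)$ thus form a closed subspace, and $\mathbf h^*$ exists. The function $\boldsymbol\alpha$ is smooth, and $\mathbf h^*$ is bounded because it is a weighted conditional average of $Z-\boldsymbol\alpha$.

**Lemma A.1.** *Let $\Psi$ be a function of $O$ and of the randomization used to draw the examination times. Suppose that $E(\Psi\mid T,Z,X)=\mathbf s$ and $E(\Psi-\mathbf s)^{\otimes2}\preceq\varepsilon\mathbf I_\infty$. Then $\mathrm{eff}(\mathcal D)\ge1/(1+\varepsilon)$.*

*Proof.* Let $f=v^\top Z-h-\alpha$ with arbitrary $h$ and $\alpha$. The efficient score is orthogonal to nuisance scores, and the randomization is independent of $T$ given the covariates. Hence
$$v^\top\mathbf I_\infty v=E(v^\top\mathbf s\,s_f)=E\{v^\top\Psi\,E(s_f\mid O)\}\le\{(1+\varepsilon)\,v^\top\mathbf I_\infty v\;Q_{\mathcal D}(f)\}^{1/2}.$$
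Take the infimum over $h$ and $\alpha$. ∎

From now on, fix $v$ and let $\zeta,\alpha,y,s$ be the inner products of $v$ with $Z-\mathbf h^*,\boldsymbol\alpha,\mathbf y,\mathbf s$. Put
$$I=v^\top\mathbf I_\infty v,\qquad V(t)=E\{wS(t)y(t)^2\},\qquad Y^2=\int_0^\tau wSy^2dt,$$
$$\beta=|\dot\alpha|\sqrt{SF},\qquad u(t)=\int_0^tm,\qquad \kappa(t)=E_t[\{w-m(t)\}^2e^{-wt/2}].$$
Then $I=EY^2=\int_0^\tau V$. Write $P_t$ for the law with expectation $E_t$. For $t'\ge t$,
$$E_te^{-w(t'-t)}=M(t')/M(t)=e^{-\{u(t')-u(t)\}}.\tag{5}$$
If $w$ is constant, then $\dot\alpha=0$ and all terms containing $\dot\alpha$ are read as zero. Otherwise $\sigma^2$ and $\kappa$ are positive.

**Lemma A.2.** *We have*
$$\text{(a) }\int_0^\tau\frac{M\dot\alpha^2}{\sigma^2}dt\le I,\qquad\text{(b) }\int_0^\tau\frac{tM\dot\alpha^2}{m}dt\le I,\qquad\text{(c) }\int_0^\tau\frac{M\dot\alpha^2}{\kappa}dt\le2I.$$

*Proof.* Differentiation gives $\dot\alpha=-\mathrm{Cov}_t(w,\zeta)=-E_t\{wy(t)\}$. Thus $M\dot\alpha^2\le\sigma^2V$, which proves (a).

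Since $E_ty(t)=0$, we have $\dot V=-ME_t(wy^2)$. Hence $M\dot\alpha^2\le Mm\,E_t(wy^2)=-m\dot V$. Now (b) follows from $-\int_0^\tau t\dot V\,dt=I-\tau V(\tau)$.

Finally, $M(t)\dot\alpha(t)=-E[we^{-wt}\{w-m(t)\}y(t/2)]$. By the Cauchy–Schwarz inequality, its square is at most $V(t/2)M(t)\kappa(t)$. This proves (c). ∎

*Proof of Theorem 3.1.* Let $t'\ge t$. If $a>t'$, then $w<m(t')/2$. Markov's inequality, (5) and the monotonicity of $m$ give
$$P_t(a>t')\le e^{(t'-t)m(t')/2}e^{-\{u(t')-u(t)\}}\le e^{-\{u(t')-u(t)\}/2}.$$
Consequently,
$$E_t\big[1(t<a)e^{\gamma\{u(a)-u(t)\}}\big]\le(1-2\gamma)^{-1},\qquad0<\gamma<1/2.\tag{6}$$
Use $F\le wt$ before $a$ and $F\le1$ after $a$. By (6) with $\gamma=1/4$ and Lemma A.2,
$$E\int_0^\tau\frac{\beta^2}{q_w}dt\le12\int_0^\tau\frac{tM\dot\alpha^2}m dt+6\int_0^\tau\frac{M\dot\alpha^2}{\sigma^2}dt\le18I.\tag{7}$$

Next, $F(t)y(t)=\int_0^t(wSy-F\dot\alpha)$. Since $\int_0^twS=F(t)$ and $F$ is increasing,
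$$F(t)|y(t)|\le\sqrt{F(t)}\Big(Y+\int_0^t|\dot\alpha|\sqrt F\Big).$$
Multiplying by $w\sqrt{S(t)/F(t)}$ yields
$$w|y|\sqrt{SF}\le2Y\xi_w+2\beta*\xi_w.\tag{8}$$
Therefore $|\dot s|\sqrt{SF}\le2Y\xi_w+\beta+2\beta*\xi_w$. Two applications of the Cauchy–Schwarz inequality give
$$\frac{\dot s^2SF}{\varphi_w}\le28Y^2\xi_w+\frac72\frac{\beta^2}{q_w}+7\frac{(\beta*\xi_w)^2}{q_w*\xi_w}\le28Y^2\xi_w+\frac72\frac{\beta^2}{q_w}+7\Big(\frac{\beta^2}{q_w}\Big)*\xi_w.$$
Integrating and using (7), we obtain
$$E\int_0^\tau\frac{\dot s^2SF}{\varphi_w}dt\le\Big(28+\frac{21}2\cdot18\Big)I=217I.$$

By (3), the function (4) has conditional mean $\mathbf s$. Its summands are independent given $(T,Z,X)$, and $E\{R(t)^2\mid Z,X\}=SF$. Thus $E(v^\top\Psi-s)^2\le217I/(k-1)$ for every $v$, and Lemma A.1 applies. ∎

For the sharper bounds, we show that the variation of the score at late times is concentrated near a few points. Define
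$$b=\tau\wedge\inf\{t\ge0:m(t)\le w/4\},\qquad d(t)=w\min(t,|t-a|,|t-b|),$$
and $A=\int_0^\tau\beta e^{d/32}dt$. Note that $a\le b$ and that $\int_0^\infty we^{-\gamma d}dt\le5/\gamma$ for $\gamma>0$.

**Lemma A.3.** $EA^2\le CI$.

*Proof.* Split $A=A_1+A_2+A_3$ at $a$ and $b$.

On $(0,a)$ we have $m>2w$, so $d(t)\le\{u(a)-u(t)\}/2$. Also $A_1^2\le\int_0^a\beta^2e^{d/16}/q_w$. Inequality (6) with $\gamma=9/32$ and Lemma A.2(b) give $EA_1^2\le CI$.

On $(a,b)$ we have $w/4<m\le2w$. Hence
$$M(3t/2)/M(t)\le e^{-w\min(t/2,\,b-t)/4}\le e^{-d(t)/8},$$
and so
$$\kappa(t)=\frac{M(3t/2)}{M(t)}\big[\sigma^2(3t/2)+\{m(t)-m(3t/2)\}^2\big]\le e^{-d(t)/8}\{\sigma^2(3t/2)+4w^2\}.$$
As $\int_a^b\sigma^2(3t/2)dt\le2w$, it follows that $\int_a^b\kappa e^{d/16}\le Cw$. The Cauchy–Schwarz inequality gives $A_2^2\le C\int_0^\tau wS\dot\alpha^2/\kappa$. Thus $EA_2^2\le CI$ by Lemma A.2(c).

Finally, $\int_b^\tau\sigma^2\le w/4$, so
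$$EA_3^2\le\frac14\int_0^\tau\frac{M\dot\alpha^2}{\sigma^2}\,E_t\big[1(b<t)e^{w(t-b)/16}\big]dt.$$
By Lemma A.2(a), it suffices to bound the inner expectation. Fix $t$. The event $b<t$ implies $w\ge4m(t)$. For $j\ge2$, let
$$H_j=\{b<t,\ 2^jm(t)\le w<2^{j+1}m(t)\},\qquad t_j=\inf\{t'\ge0:m(t')\le2^{j-1}m(t)\}.$$
On $H_j$ we have $b\ge t_j$, and $m\le w/2$ throughout $[t_j,t]$. Therefore
$$\frac{dP_t}{dP_{t_j}}=\exp\Big\{-\int_{t_j}^t(w-m)\Big\}\le e^{-w(t-b)/2}\quad\text{on }H_j,$$
which gives $E_t[1_{H_j}e^{w(t-b)/2}]\le1$. Markov's inequality gives $P_t(H_j)\le2^{-j}$. Hence $E_t[1_{H_j}e^{w(t-b)/4}]\le2^{-j/2}$, and these bounds are summable. ∎

Put $G=R/\sqrt{SF}$ and $\ell(t)=\log(e^{wt}-1)$. Given the covariates, say that a function $\psi$ is *sampled with error $\eta$* if some linear combination of values of $G$ at random times has mean $\int_0^\tau\psi G$ given $T$ and has mean squared error at most $\eta$. When functions are sampled independently, their errors add.

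**Lemma A.4.** *Let $N\ge1$ be an integer.*

*(i) If $\ell$ varies by at most $\lambda\le\infty$ on the support of $\psi$, then $2N$ examinations sample $\psi$ with error $\|\psi\|_1^2\min(N,\lambda/2)/N^2$.*

*(ii) If $K=\int|\psi|e^{|\ell-\ell_0|/64}<\infty$ for some real $\ell_0$, then $CN$ examinations sample $\psi$ with error $CK^2/N^2$.*

*Proof.* Given the covariates, $EG(t)G(t')=e^{-|\ell(t)-\ell(t')|/2}$. Hence
$$\tfrac12E\{G(t)-G(t')\}^2\le\min\{1,|\ell(t)-\ell(t')|/2\}.$$
For $\psi\ge0$, cut the support into $N$ consecutive intervals of equal $\psi$-mass. Draw one time from each, independently and with density proportional to $\psi$. Give each value of $G$ the weight $\|\psi\|_1/N$. The error is at most $\|\psi\|_1^2N^{-2}\sum_j\min(1,\lambda_j/2)$, where $\lambda_j$ is the increment of $\ell$ over the $j$th interval. Treating positive and negative parts separately proves (i).

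For (ii), the shell $i\le|\ell-\ell_0|<i+1$ has $|\psi|$-mass at most $Ke^{-i/64}$. Apply (i) to it with $N_i=\lfloor Ne^{-i/128}\rfloor$ whenever $N_i\ge1$. These errors sum to at most $4K^2N^{-2}\sum_i(i+1)e^{-i/64}$. The remaining shells have total mass at most $K/N^2$, and we sample them together with two examinations. ∎

*Proof of Theorem 3.2. Upper bound.* The bound $C/k$ follows from Theorem 3.1. For $0<\delta\le1$, write
$$\dot s\sqrt{SF}=\psi_1+\psi_2,\qquad\psi_1=-\dot\alpha\sqrt{SF}\,1(wt\le\delta).$$
Since $d(t)\le wt$ and $d$ is Lipschitz with constant $w$, inequality (8) gives
$$|\psi_2|\le\beta\,1(wt>\delta)+we^{-d/32}(Y+A).$$

Let $d_1=\min(|\ell|,|\ell-wa|,|\ell-wb|)$. For $wt\ge1$ we have $|\ell-wt|\le1$, so $d_1\le d+1$. For $wt\le1$ we have $0\le\ell-\log(wt)\le1$, so $e^{d_1/64}\le2(wt)^{-1/64}$. Thus
$$\int_0^\tau|\psi_2|e^{d_1/64}dt\le C\delta^{-1/64}(Y+A).$$
Split $\psi_2$ according to which of $0$, $wa$ and $wb$ is nearest to $\ell$. By Lemmas A.3 and A.4(ii), $CN$ examinations sample $\psi_2$ with expected error at most
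$$C\delta^{-1/32}I/N^2.\tag{9}$$

Now take $\delta=1$ and $w_+/w_-\le e^B$. On $[1/w_+,1/w]$, the function $\ell$ varies by at most $B+1$, and $\|\psi_1\|_1\le A$. Lemma A.4(i) samples this part of $\psi_1$ with expected error $CBI/N^2$.

On $(0,1/w_+)$, use Lemma A.4(ii) with $\ell_0=\log(w/w_+)$. There $e^{|\ell-\ell_0|/64}\le2(w_+t)^{-1/2}$ and $F\le wt$, so
$$K\le2w_+^{-1/2}\int_0^{\tau\wedge1/w_+}|\dot\alpha|\sqrt{wS}\,dt,\qquad EK^2\le4w_+^{-2}\int_0^\tau M\dot\alpha^2dt\le4I.$$
The last step uses $\sigma\le w_+$ and Lemma A.2(a).

Altogether, $CN$ examinations and one at $\tau$ estimate $s$ without conditional bias and with mean squared error at most $CBI/N^2$. Do this independently for each coordinate of $\mathbf I_\infty^{-1/2}\mathbf s$. The error covariance is then diagonal, so Lemma A.1 gives a loss of at most $CB/N^2$ with $CpN+1$ examinations. Take the largest admissible $N$. If there is none, then $k\le Cp$ and the claimed bound is trivial.

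*Lower bound.* Evaluating $Q_{\mathcal D}$ at $y$ gives
$$v^\top(\mathbf I_\infty-\mathbf I_{\mathcal D})v\ge E\{s-E(s\mid O)\}^2.\tag{10}$$
Condition on the covariates and the examination times. Suppose that an interval $J\subset(0,\tau)$ contains $j$ examinations, and that $wt\le1$ and $|\dot s|\ge\eta>0$ on $J$. The density of $T$ on $J$ is at least $w/e$, and $E(s\mid O)$ is constant on each of at most $j+1$ subintervals. On a subinterval of length $l$, the squared $L^2(dt)$ distance from $s$ to the constants is at least $\eta^2l^3/12$. By convexity, the event $T\in J$ contributes at least
$$\frac{w\eta^2|J|^3}{12e(j+1)^2}\tag{11}$$
to the right side of (10).

First take $w=\tau=1$, and let the coordinates of $Z$ be independent Bernoulli$(1/2)$ variables, independent of $X$. For a coordinate vector $v$ we have $|\dot s|=1/2$. Then (11) gives $L_p(k,B)\ge c/k^2$.

Next let $B$ be large and put $H=e^B$. Let $w$ have density $c_Hx^{-2}$ on $[1,H]$, where $c_H$ is the normalizing constant. Take
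$$Z_1=\log w,\qquad Z_2=\sqrt w,\qquad\theta_0=(1,0,\dots,0)^\top,\qquad g_0=0,\qquad\tau=1.\tag{12}$$
Any further coordinates of $Z$ are independent Bernoulli variables, and $X$ is independent of $Z$. We may then take $\mathbf h^*=0$. Let $v$ select $Z_2$, so that $\zeta=\sqrt w$ and $I\le Ew=c_HB$.

Put $\mu_j(t)=\int_1^Hx^{j-1}e^{-xt}dx$. Then
$$\alpha=\frac{\mu_{1/2}}{\mu_0},\qquad-\dot\alpha=\frac{\mu_{3/2}}{\mu_0}-\frac{\mu_1\mu_{1/2}}{\mu_0^2}.$$
For $H^{-1}\le t\le H^{-1/2}$, we have $B/(2e)\le\mu_0\le B$. On the same range, $ct^{-j}\le\mu_j\le\Gamma(j)t^{-j}$ for $j=1/2,1,3/2$. Hence there is an absolute constant $B_0$ such that, for $B\ge B_0$ and $t$ in this range,
$$-\dot\alpha\ge ct^{-3/2}/B,\qquad\alpha\ge cH^{1/4}/B\ge H^{1/8}.$$
For subjects with $w\le H^{1/4}$, it follows that $\dot s=-\dot\alpha+w(\alpha-\sqrt w)\ge ct^{-3/2}/B$.

The range contains $N=\lfloor B/2\rfloor$ disjoint intervals of the form $(t,et)$. If they hold $k_1,\dots,k_N$ examinations, then by (11) such a subject contributes at least
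$$\frac{cw}{B^2}\sum_{i=1}^N\frac1{(k_i+1)^2}\ge\frac{cwN^3}{B^2(k+N)^2}.$$
Since $E\{w1(w\le H^{1/4})\}=c_HB/4$, we obtain $L_p(k,B)\ge cB/(k+B)^2$ for $B\ge B_0$.

The function $L_p(k,B)$ is nondecreasing in $B$. Apply the last bound at $\min(B,k)$ if this is at least $B_0$, and use the bound $c/k^2$ otherwise. ∎

*Proof of Theorem 3.3. Upper bound.* Fix $\delta\in(0,1]$ and put $t_\delta=\tau\wedge(\delta/w)$. Sample $\psi_1$ by inverse weighting, as in (4), using $k_1$ independent draws from the subprobability density
$$q^{(\delta)}(t)=\tfrac12m(t)e^{-\{u(t_\delta)-u(t)\}/2},\qquad 0<t<t_\delta.$$
For $t'\ge t$, Markov's inequality and (5) give
$$P_t(t_\delta>t')\le P_t(wt'<\delta)\le e^{\delta-\{u(t')-u(t)\}}.$$
Thus $E_t[1(t<t_\delta)e^{\{u(t_\delta)-u(t)\}/2}]\le2e^\delta$, and
$$E\int_0^{t_\delta}\frac{\psi_1^2}{q^{(\delta)}}dt\le4e^\delta\int_0^\tau\frac{tM\dot\alpha^2}m dt\le4e^\delta I.$$
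The density does not depend on $v$, so the same draws serve all directions.

Sample $\psi_2$ coordinatewise as in (9), with $N=\lfloor k^{2/3}\rfloor$. This leaves $k_1=k-o(k)$. By Lemma A.1, the loss is at most $4e^\delta/k_1+C\delta^{-1/32}k^{-4/3}$, uniformly over populations. Let $k\to\infty$ and then $\delta\to0$.

*Lower bound.* In population (12), with $v$ selecting $Z_2$,
$$I=c_H\int_0^1(\mu_1-\mu_{1/2}^2/\mu_0)\,dt,\qquad\int_0^1\mu_1\,dt\ge B-1.$$
The ratio $\mu_{1/2}^2/\mu_0$ is always at most $\mu_1\le\min(H,1/t)$. On $[1/H,1/e]$ it is also at most $\pi e/\{t\log(1/t)\}$. Its integral is therefore $O(\log B)$, and $I/Ew\to1$ as $B\to\infty$.

For $\lambda>0$, take $f=\sqrt w-\min(\lambda t^{-1/2},\sqrt H)$. Its positive and negative parts satisfy
$$f_+=\sqrt w\,\{1-\lambda(wt)^{-1/2}\}_+,\qquad f_-\le\lambda t^{-1/2}.$$
By (2), $Q_{\mathcal D}(f)\le Q_\infty(f_+)+Q_{\mathcal D}(f_-)$. Each term of (2) for $f_-$ is at most
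$$\frac{4\lambda^2w(\sqrt{U_j}-\sqrt{U_{j-1}})^2}{U_j-U_{j-1}}\le4\lambda^2w.$$
Hence, for every schedule,
$$\frac{v^\top\mathbf I_{\mathcal D}v}{Ew}\le\int_0^\infty(1-\lambda x^{-1/2})_+^2e^{-x}dx+4k\lambda^2.$$
By dominated convergence, the integral is $1-2\sqrt\pi\lambda+o(\lambda)$ as $\lambda\to0$. Take $\lambda=\sqrt\pi/(4k)$ and let $B\to\infty$. This gives $L_p(k)\ge\pi/(4k)-o(1/k)$. ∎

*Proof of Theorem 3.4.* Work on the original time scale, where (3) and (4) keep their form, and condition on the auxiliary sample. The density $\tilde\varphi$ cancels from the mean of $\tilde\Psi$. By (C4) and the Cauchy–Schwarz inequality,
$$E\tilde\Psi=-E\Big[\int_0^\tau\dot{\mathbf s}(\tilde S-S)dt-\mathbf y(\tau)(\tilde S-S)(\tau)\Big]+o_p(n^{-1/2}).$$
Let $f=(\tilde\theta-\theta_0)^\top Z+\tilde g-g_0+\tilde\lambda/\lambda_0-1$. The linear term in the Taylor expansion of $\tilde S(t)-S(t)$ is
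$$-wS(t)\int_0^tf\,d\Lambda_0=E\{R(t)s_f\mid Z,X\}.$$
The remainder has $L^1$ norm $o_p(n^{-1/2})$, uniformly in $t$. By (3),
$$E\tilde\Psi=-E(\mathbf s\,s_f)+o_p(n^{-1/2})=-\mathbf I_\infty(\tilde\theta-\theta_0)+o_p(n^{-1/2}).$$
Consequently,
$$\hat\theta-\theta_0=\tilde{\mathbf I}_\infty^{-1}\frac1n\sum_{i=1}^n(\tilde\Psi_i-E\tilde\Psi)+o_p(n^{-1/2}).$$
The summands are bounded, and by (C4) their covariance converges in probability to $E\Psi^{\otimes2}$. Lindeberg's theorem gives the limit with $\Sigma=\mathbf I_\infty^{-1}E(\Psi^{\otimes2})\mathbf I_\infty^{-1}$. The proof of Theorem 3.1 shows that $E\Psi^{\otimes2}\preceq\{1+217/(k-1)\}\mathbf I_\infty$. ∎

*Proof of Theorem 4.1.* (i) Here $y=Z-1/2$ and $(1-e^{-1})/4\le\mathbf I_\infty\le1/4$. The $j$th term of (2) is at most $x^2/\{4(e^x-1)\}$, where $x=w(U_j-U_{j-1})$. Since the times are independent of $w$,
$$\mathbf I_{\mathcal D}\le\frac k{4B}\int_0^\infty\frac x{e^x-1}dx=\frac{\pi^2k}{24B}.$$
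This proves the first bound.

For the second, apply (11) with $J=(1/(ew),1/w)$ and $\eta=w/2$. The expected number of examinations in $J$ is at most $k/B$, so Jensen's inequality gives the result.

(ii) Put $\rho=e^{\theta_0}$. For large $\rho$,
$$\mathbf I_\infty=\frac12\int_0^1\frac{e^{-t}\rho e^{-\rho t}}{e^{-t}+\rho e^{-\rho t}}dt\ge\frac{\log\rho}{4e\rho}.$$
Take $f=Z-1(t\le t_0)$ with $t_0=2\rho^{-1}\log\rho$. In (2), a treated subject contributes at most $e^{-\rho t_0}=\rho^{-2}$. A control contributes at most $t_0\min(1,t_0/U_1)$.

Under an individual rule, the law of $U_1$ for controls does not depend on $\rho$. Dominated convergence gives $\mathbf I_{\mathcal D}=o(t_0)=o(\mathbf I_\infty)$. ∎
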